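# Lossless Covariance Steering for Markov Jump Linear Systems: Convex Constraints Beyond Mean and Covariance Need Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In covariance steering for Markov jump linear systems (MJLS), chance constraints are replaced by Chebyshev-type conditions on the mean and covariance. We ask whether any other convex condition allows a small lossless formulation. We consider every closed convex constraint on a random output that depends only on its law, and we optimize over all causal policies. A program is lossless if it returns the exact optimal cost for every initial mean. If the constraint is a semialgebraic condition on the mean and covariance, there is a lossless program of size linear in the horizon $T$. We prove that every constraint not determined by these two moments needs size $\Omega(N^T)$, on instances of fixed dimension with $N\ge2$ modes and a time-inhomogeneous mode chain. The bound is unconditional, covers nonconvex and mixed-binary quadratic programs, and is tight for conditional value-at-risk. In particular, a safe convex half-space constraint has this exponential size as soon as it accepts one law that Cantelli's inequality rejects. With fair-coin switching, we obtain the bound $\Omega(2^T)$ for higher-moment constraints, and for approximating the original chance-constrained cost to a fixed accuracy.

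## I. Introduction

Covariance steering originates in covariance control [1] and now includes finite-horizon problems with chance constraints [2]. For a single linear system, the unconstrained problem has a lossless semidefinite relaxation [3]. Under constraints that are monotone in the covariance, optimal history-affine policies can be replaced by Markovian ones [4].

Shrivastava and Oguri [5] introduced the chance-constrained problem for MJLS. With $N$ modes, the state at time $T$ is a mixture of $N^T$ components, so they enforce the chance constraints through Cantelli's and Chebyshev's inequalities. They prove that their relaxation of the covariance subproblem is lossless. Wang, Ganguly and Tsiotras [6] then gave an exact semidefinite program for the whole unconstrained problem. Their chance constraints are again enforced through two moments.

These conditions can be very conservative. The simulations in [5] report violation rates of $0.01\%$ and $0.02\%$ against a bound of $5\%$. Standard alternatives include conditional value-at-risk (CVaR) [7], higher moments, and the other convex approximations of [8]. It is natural to look for one that still has a small lossless formulation.

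Known lower bounds do not answer this question. Hardness results for stochastic programming [9], [10] concern linear recourse, and exclude efficient methods only under complexity assumptions. The bounds of [11] concern linear descriptions of polytopes of growing dimension. For switched systems, [12] bounds the complexity of particular families of Lyapunov functions.

This paper makes three contributions:

1. We prove an $\Omega(N^T)$ lower bound for **every** closed convex law-invariant constraint that is not determined by the mean and covariance (Theorem 2). The instances have fixed dimension and a time-inhomogeneous chain.
2. We deduce that, in this class, no safe half-space constraint with small lossless formulations accepts a law that the Cantelli constraint of [5] rejects (Corollary 1).
3. We give fair-coin examples for higher moments and for the original chance constraint (Theorems 3 and 4).

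The proofs borrow several ideas. Checking one randomly selected piece of a long computation adapts the quantifier trick of Davenport and Heintz [13]. Heavy discounting is known to permit chaotic optimal paths in convex problems [14]. Counting the oscillations of a folding map is used in [15], and quantifier elimination is used to bound the size of lifts in [16]. Lemma 3 is a relative of the classical link between quadratic local utility and mean–variance preferences [17]. The new step is to extract a folding map from an arbitrary convex constraint and iterate it exponentially many times within $T$ steps.

*Notation.* $\mathbb Z_{a:b}$ is the set of integers from $a$ to $b$, and $\|\cdot\|$ is the Euclidean norm. We write $L^2$ for $L^2([0,1];\mathbb R^d)$. A step function is constant on each of finitely many intervals. Random vectors on a finite probability space are identified with step functions.

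## II. Problem Statement

Consider the MJLS

$$x_{k+1}=A_k(r_k)x_k+B_k(r_k)u_k+c_k(r_k)+G_k(r_k)w_k,\tag{1}$$

with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and output $y_k=Hx_k+h\in\mathbb R^d$. The mode $r_k\in\mathbb Z_{1:N}$ is a Markov chain with transition probabilities $p_k(i,j)$ and marginals $\rho_k(i)$. As in [6], and as allowed in [5], these may depend on $k$.

Each $w_k$ has zero mean and identity covariance. The vector $x_0-\mu_0$ has a fixed law with zero mean and covariance $\Sigma_0$. The chain, $x_0$ and the $w_k$ are mutually independent. A *policy* chooses $u_k$ as a square-integrable function of $(x_0,r_0,\dots,x_k,r_k)$.

**Definition 1.** A *test* $\mathcal A$ is a nonempty set of laws on $\mathbb R^d$ with finite second moments. We write $Y\in\mathcal A$ if the law of $Y$ belongs to $\mathcal A$. The test is *convex* if $\{Y\in L^2:Y\in\mathcal A\}$ is closed and convex. It is a *two-moment test* if membership depends only on the mean and covariance.

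For $d=1$ and $\epsilon\in(0,1)$, a test is *safe* if all its members satisfy $\mathbb P(Y\le0)\ge1-\epsilon$. Three safe convex tests are

$$\mathbb E Y+\sqrt{\tfrac{1-\epsilon}{\epsilon}\operatorname{var}Y}\le0,\tag{2}$$

$$\min_{t}\ \bigl\{t+\epsilon^{-1}\,\mathbb E\max(Y-t,0)\bigr\}\le0,\tag{3}$$

$$\mathbb EY+\bigl(\epsilon^{-1}\,\mathbb E|Y-\mathbb EY|^p\bigr)^{1/p}\le0\qquad(p>2).\tag{4}$$

They are the Cantelli test of [5, Lemma 2], the CVaR test, and the $p$-th moment test. The norm condition of [5, Lemma 3] is a vector-valued convex two-moment test.

**Problem 1.** Given $Q_k\succeq0$ and $R_k\succ0$, find

$$V(\mu_0)=\inf_{\text{policies}}\ \sum_{k=0}^{T-1}\mathbb E\bigl[x_k^\top Q_kx_k+u_k^\top R_ku_k\bigr]$$

subject to (1), $\mathbb Ex_T=\mu_f$, $\operatorname{cov}(x_T)\preceq\Sigma_f$, and $y_k\in\mathcal A$ for all $k\in\mathbb Z_{0:T-1}$.

An *instance* consists of all the data except $\mu_0$. Infeasible problems have value $+\infty$.

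**Definition 2.** A *formulation* is a program

$$\inf_{\gamma,\zeta}\ \{\gamma:\ P_j(\mu_0,\gamma,\zeta)\le0\ \text{ for all }j\},$$

with finitely many real variables and finitely many polynomials $P_j$ of degree at most two. Its *size* is the number of variables plus the number of constraints. It is *lossless* for an instance if its value is $V(\mu_0)$ for every $\mu_0$.

**Remark 1.** The coefficients may be arbitrary real numbers, chosen with full knowledge of the instance. Convexity is not required. A binary variable is expressed by $\zeta^2=\zeta$, and higher degrees are expressed with auxiliary variables. A linear matrix inequality of order $n$ costs $O(n^2)$ through a factorization. Thus the definition includes semidefinite and mixed-binary conic programs.

## III. MJLS Covariance Steering with Two-Moment Tests

We first record the upper bound. It combines the lifted moments of [6] with the covariance monotonicity used in [4], and is included for comparison.

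**Theorem 1.** *Let $\mathcal A$ be a convex two-moment test whose set of accepted mean–covariance pairs is semialgebraic. Every instance has a lossless formulation of size $O(TN(n_x+n_u)^2)$, with a constant depending only on $\mathcal A$. Restricting to mode-dependent affine state feedback does not change $V$.*

*Proof.* Let $\chi_k=(1,x_k,u_k)$ and $\Gamma_k(i)=\mathbb E[\chi_k\chi_k^\top\mathbf 1_{r_k=i}]\succeq0$. Write $\Gamma^x_k(i)$ for the block belonging to $(1,x_k)$. The matrix $\Gamma_0^x(i)$ is quadratic in $\mu_0$, and

$$\Gamma^x_{k+1}(j)=\sum_ip_k(i,j)\Bigl[F_k(i)\Gamma_k(i)F_k(i)^\top+\rho_k(i)\operatorname{diag}\bigl(0,G_k(i)G_k(i)^\top\bigr)\Bigr],$$

where $F_k(i)=\begin{bmatrix}1&0&0\\c_k(i)&A_k(i)&B_k(i)\end{bmatrix}$. The cost and the means are linear in these matrices, and the covariances are quadratic. A fixed semialgebraic condition can be written with $O(1)$ auxiliary variables and quadratic constraints. Treating the matrices as variables therefore gives a relaxation of the stated size.

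Take any feasible point of the relaxation. Let $K_k(i)=\Gamma_k^{ux}(i)\Gamma_k^x(i)^\dagger$, where $\Gamma^{ux}_k(i)$ is the off-diagonal block and $\dagger$ is the pseudoinverse. By the Schur complement,

$$\Gamma_k(i)\succeq\begin{bmatrix}I\\K_k(i)\end{bmatrix}\Gamma_k^x(i)\begin{bmatrix}I\\K_k(i)\end{bmatrix}^\top .$$

By induction, the policy $u_k=K_k(r_k)(1,x_k)$ has moment matrices $\Gamma'_k(i)\preceq\Gamma_k(i)$. Both have top-left entry $\rho_k(i)$, so their first rows agree. The policy thus has the same means as the relaxed point, and no larger covariances or cost.

Finally, reducing the covariance preserves acceptance. Indeed, add to $Y$ an independent centered vector $W$ that restores the accepted covariance. Then $Y\pm W\in\mathcal A$, and convexity gives $Y\in\mathcal A$. ∎

## IV. MJLS Covariance Steering with Other Convex Tests

### A. Preliminary Lemmas

The value of a small formulation cannot oscillate too often. The following consequence of quantifier elimination is proved in the Appendix.

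**Lemma 1.** *Let $\widetilde V$ be the value of a formulation of size $\sigma$, restricted to an affine family of initial means with at most four parameters. Let $E$ be a set defined by a fixed first-order formula over the reals, using polynomial inequalities and values of $\widetilde V$. Then $E$ has at most $2^{C\sigma}$ connected components. The constant $C$ depends only on the formula, and not on its real coefficients.*

Now fix a convex test $\mathcal A$, and let $\Pi$ be the nearest-point projection onto it in $L^2$. We use two standard facts [18]: $\Pi$ is nonexpansive, and the squared distance to $\mathcal A$ is differentiable with gradient $2(Z-\Pi Z)$.

**Lemma 2.** *For each finitely supported law $\nu$ there is a $1$-Lipschitz map $g_\nu:\operatorname{supp}\nu\to\mathbb R^d$ such that $\Pi Z=g_\nu(Z)$ for every step function $Z$ with law $\nu$. For every coupling $(Z,Z')$ of two such laws $\nu,\nu'$,*

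$$\mathbb E\|g_\nu(Z)-g_{\nu'}(Z')\|^2\le\mathbb E\|Z-Z'\|^2.\tag{5}$$

*Proof.* Rearranging finitely many intervals of $[0,1]$ is an isometry of $L^2$ that preserves $\mathcal A$. It therefore commutes with $\Pi$.

Exchange two intervals of equal length on which $Z$ has the same value. This fixes $Z$, so it fixes $\Pi Z$, and $\Pi Z$ has the same average on both. By Lebesgue's differentiation theorem, $\Pi Z$ is constant on each level set of $Z$. Step functions with the same law differ by a rearrangement, so the constants depend only on $\nu$.

Every coupling can be realized by step functions, so (5) follows from nonexpansiveness. For the Lipschitz bound, apply (5) with $\nu'=\nu$ and a coupling that exchanges a small mass between two atoms. ∎

In particular, $\mathcal A$ accepts some constant vector, for example $\Pi0$. Fix one and call it $y^\circ$.

**Lemma 3.** *If $\mathcal A$ is not a two-moment test, there is a finitely supported law $\nu_0$ with three atoms $\xi-e,\ \xi,\ \xi+e$ such that*

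$$g_{\nu_0}(\xi-e)+g_{\nu_0}(\xi+e)\ne2g_{\nu_0}(\xi).\tag{6}$$

*Proof.* Suppose that equality always holds in (6). Fix a finitely supported $\nu$. Let $\mathcal D\subset\mathbb R^d$ be countable, dense, closed under midpoints, and contain $\operatorname{supp}\nu$.

Form $\nu_n$ by mixing $\nu$ with the uniform law on the first $n$ points of $\mathcal D$. If the mixing weights decrease fast enough, (5) gives $g_{\nu_n}\to g_\nu$ on $\operatorname{supp}\nu$. By the Lipschitz bound, a subsequence converges at every point of $\mathcal D$. The limit is $1$-Lipschitz and preserves midpoints, so it extends to an affine map of $\mathbb R^d$.

Hence every step function satisfies $\Pi Z=\Lambda Z+\lambda$ for some matrix $\Lambda$ of norm at most one and some vector $\lambda$, both depending on $Z$. The same holds for every $Z\in L^2$, by approximation and passage to a subsequence.

Take two laws with the same mean $\mu$ and the same covariance. Realize them by independent $Y,Y'\in L^2$, and set

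$$Z_\theta=\mu+\cos\theta\,(Y-\mu)+\sin\theta\,(Y'-\mu).$$

Then $\mathbb E\dot Z_\theta=0$ and $\mathbb E[Z_\theta\dot Z_\theta^\top]=0$. So $\dot Z_\theta$ is orthogonal to every affine function of $Z_\theta$, including $Z_\theta-\Pi Z_\theta$. The distance to $\mathcal A$ is therefore constant along the path. Thus $Y\in\mathcal A$ if and only if $Y'\in\mathcal A$, and $\mathcal A$ is a two-moment test. ∎

### B. Construction of the Instance

Assume that $\mathcal A$ is not a two-moment test. Write the law in Lemma 3 as $\nu_0=\sum_{j=1}^m\pi_j\delta_{\xi_j}$, with $\xi_m=\xi$. By (6), we can choose $a\in\mathbb R^d$ and $\alpha_0,\alpha_1\in\mathbb R$ so that

$$f(X)=a^\top g_{\nu_0}(\xi+Xe)+\alpha_1X+\alpha_0\quad\text{satisfies}\quad f(\pm1)=-2,\quad f(0)=2.\tag{7}$$

Indeed, $a$ sets the second difference of $f$ to $-8$, and $\alpha_0,\alpha_1$ then set $f(\pm1)$. All these quantities depend only on $\mathcal A$.

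Fix $N\ge2$ and $L\ge1$, and put $M=N^L$ and $T=m+L+1$. The parameters $\beta\in(0,\frac12]$ and $\tau>0$ will be chosen later. The state is

$$x=(z_0,\dots,z_N,o,y)\in\mathbb R^{N+1}\times\mathbb R^d\times\mathbb R^d,$$

and the output is $y$. We take $G_k=0$ and $\Sigma_0=0$. The initial state has $z=(s,0,\dots,0,t)$, $o=\xi_1$ and $y=y^\circ$, where $s,t$ are parameters. Every $A_k(i)$ is a permutation matrix. Every $B_k(i)$ is a coordinate projection, so the control can *set* the selected coordinates to any values. Coordinates not mentioned below are unchanged.

*Steps $0,\dots,m-1$.* Modes $2,\dots,N$ are absorbing during this phase and are entered with equal probabilities. Choose the probabilities of remaining in mode 1 so that the first mode other than 1 appears:

- at time $j-1$ with probability $\pi_j$, for $j<m$;
- at time $m-1$ with probability $(1-\beta)\pi_m$;
- not at all with probability $\beta\pi_m$.

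Call the last history *rare* and the others *ordinary*.

For $k\le m-2$, mode 1 adds the bias $\xi_{k+2}-\xi_{k+1}$ to $o$. At $k=m-1$, mode 1 lets the control set $z_1,\dots,z_{N-1}$. The other modes swap $z_0$ and $z_1$, and let the control set $z_1,\dots,z_N$.

At time $m$, the vector $o$ has law $\nu_0$. In an ordinary history, $z_0=0$ and $z_N$ is free. In the rare history, $o=\xi$ and $(z_0,z_N)=(s,t)$.

*Steps $m,\dots,m+L-1$.* In the $l$-th of these steps, the mode is independent of the past and equals $i$ with probability proportional to $\beta^{(i-1)N^{L-l}}$. Mode $i$ permutes the $z$ coordinates so that $(z_{i-1},z_i)$ move to positions $(0,N)$. The control then sets $z_1,\dots,z_{N-1}$. In the last of these steps, the control also sets $y$, and the bias subtracts $\alpha_0$ from $z_N$.

*Step $T-1$.* The remaining modes are uniform, and the control sets the whole state. The terminal conditions $\mu_f=0$ and $\Sigma_f=I$ can therefore always be met.

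The weights are $R_k=\tau I$, $Q_k=0$ for $k<T-1$, and

$$x^\top Q_{T-1}x=\|o+z_0e-y\|^2+(z_N-a^\top y-\alpha_1z_0)^2.$$

To interpret the second phase, fix a first-phase history $\omega$. Regard $z_0$ and $z_N$ as the ends of a sequence $X_{\omega,0},\dots,X_{\omega,M}$. The controller supplies the $N-1$ terms that divide the current segment equally, and the next mode selects one part. Each interior term is chosen at exactly one node of the scenario tree, so these terms are free variables.

If the $L$ modes are $i_1,\dots,i_L$, the selected pair is $(X_{\omega,n},X_{\omega,n+1})$ with $n=\sum_l(i_l-1)N^{L-l}$. We call $(\omega,n)$ a *leaf*. Its probability is proportional to $\mathbb P(\omega)\beta^n$. The output $Y=y_{T-1}$ can be chosen freely at each leaf, and all earlier outputs equal $y^\circ$. For $\tau=0$, Problem 1 therefore becomes the following.

**Problem 2.** Minimize $\mathbb E[\|\eta\|^2+v^2]$ over $Y\in\mathcal A$ and the free terms $X_{\omega,n}$, where

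$$\begin{aligned}\eta_{\omega,n}&=o_\omega+X_{\omega,n}e-Y_{\omega,n},\\ v_{\omega,n}&=X_{\omega,n+1}-a^\top Y_{\omega,n}-\alpha_1X_{\omega,n}-\alpha_0.\end{aligned}\tag{8}$$

Ordinary histories have $X_{\omega,0}=0$. The rare history has $X_{\omega,0}=s$ and $X_{\omega,M}=t$. Denote the value by $V_0(s,t)$.

### C. Lower Bound

The ordinary histories fix how the test responds at the atoms of $\nu_0$. The rare history inherits this response at each of its $M$ leaves.

**Lemma 4.** *For sufficiently small $\beta$, there are points $s_0<s_1<\dots<s_{2^M}$ such that $V_0(s_l,1)-V_0(s_l,-1)$ is positive for even $l$ and negative for odd $l$.*

*Proof.* Fix $s\in[-1,1]$ and minimize over $t$ as well. The map from the variables to the residuals (8) is an affine bijection: given $X_{\omega,n}$, the residuals determine $Y_{\omega,n}$ and then $X_{\omega,n+1}$. Its linear part does not depend on $s$.

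The objective is thus a strongly convex quadratic on a fixed closed convex set. Its minimizer is unique and continuous in $s$. Write $X_n(s)$ for the optimal sequence in the rare history. The function $V_0(s,\cdot)$ is strictly convex, with minimum at $X_M(s)$.

*Optimality conditions.* Differentiating in the free terms gives, in every history,

$$v_{\omega,M-1}=0,\qquad v_{\omega,n-1}=-\beta\,(e^\top\eta_{\omega,n}-\alpha_1v_{\omega,n})\quad(1\le n<M).\tag{9}$$

The $L^2$ gradient in $Y$ is $-2(\eta+av)$. Hence $Y$ is the projection of $Y+\eta+av$ onto the accepted functions of the leaf. By Lemma 2, this projection coincides with $\Pi$. So

$$Y=g_\nu(Z),\qquad Z_{\omega,n}=o_\omega+X_{\omega,n}e+av_{\omega,n},\tag{10}$$

where $\nu$ is the law of $Z$.

*Uniform bounds.* The constants in $O(\cdot)$ may depend on $\mathcal A$, $N$ and $L$, but not on $\beta$ or $s$. Call a leaf *heavy* if its history is ordinary and $n=0$. Each heavy leaf has probability bounded away from zero. All other leaves together have probability $O(\beta)$.

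Taking $Y=y^\circ$ and all free terms zero costs $O(1)$. At the optimum, therefore, $\eta$, $v$, $Y$ and $Z$ are $O(1)$ on heavy leaves. Since $g_\nu$ is $1$-Lipschitz, comparison with a heavy leaf gives

$$\|Y_{\omega,n}\|=O(1+|X_{\omega,n}|+|v_{\omega,n}|)$$

on every leaf. Let $\bar v=\max|v_{\omega,n}|$. Induction on $n$ in (8) shows that $X$, $Y$ and $\eta$ are $O(1+\bar v)$ everywhere. Now (9) gives $\bar v=O(\beta(1+\bar v))$. For small $\beta$, it follows that $\bar v=O(\beta)$ and that all variables are $O(1)$.

*Response at the atoms.* The difference $Z-o$ is $O(\beta)$ on heavy leaves and $O(1)$ elsewhere. Thus $\mathbb E\|Z-o\|^2=O(\beta)$. Since $o$ has law $\nu_0$, inequality (5) gives $\mathbb E\|Y-g_{\nu_0}(o)\|^2=O(\beta)$. For each $j$, there is consequently a heavy leaf at which

$$Z=\xi_j+O(\beta),\qquad Y=g_{\nu_0}(\xi_j)+O(\sqrt\beta).$$

Suppose that $X_n(s)=X\in\{-1,0,1\}$. At that rare leaf, $Z$ is within $O(\beta)$ of the atom $\xi+Xe$. The Lipschitz bound gives $Y=g_{\nu_0}(\xi+Xe)+O(\sqrt\beta)$. Hence $X_{n+1}(s)=f(X)+O(\sqrt\beta)$. By (7), for small $\beta$, all $s\in[-1,1]$ and all $n<M$,

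$$X_n(s)=\pm1\ \Rightarrow\ X_{n+1}(s)\le-1,\qquad X_n(s)=0\ \Rightarrow\ X_{n+1}(s)\ge1.\tag{11}$$

*Doubling.* We claim that there are $2^n+1$ increasing points of $[-1,1]$ at which $X_n$ is alternately at most $-1$ and at least $1$, starting with the former. For $n=0$, take $-1$ and $1$.

Suppose the claim holds for $n$. By continuity, each closed interval between consecutive points contains three increasing points where $X_n$ equals $\mp1,0,\pm1$. By (11), the values of $X_{n+1}$ there are at most $-1$, at least $1$, and at most $-1$. Keep the first two points from each interval and the third from the last interval. This proves the claim for $n+1$.

Take $n=M$. At the resulting points, the minimizer of the strictly convex function $V_0(s,\cdot)$ is alternately at most $-1$ and at least $1$. This gives the stated signs. ∎

**Theorem 2.** *Let $\mathcal A$ be a convex test on $\mathbb R^d$ that is not a two-moment test. There is an integer $m$, depending only on $\mathcal A$, with the following property. For every $N\ge2$ and $T\ge m+2$, some instance of Problem 1 has no lossless formulation of size less than*

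$$c\,N^{\,T-m-1},$$

*where $c>0$ is an absolute constant. The instance has $n_x=n_u=N+2d+1$, invertible $A_k(i)$, $G_k=0$, $\Sigma_0=0$, and a time-inhomogeneous chain with all $\rho_k(i)>0$.*

*Proof.* Fix $\beta$ as in Lemma 4, and let $V_\tau(s,t)$ be the value of the constructed instance. The feasible policies do not depend on $\tau$, and each has finite control energy. Hence $V_\tau\to V_0$ pointwise as $\tau\downarrow0$.

The finitely many strict inequalities of Lemma 4 therefore hold for some $\tau>0$. The set $\{s:V_\tau(s,1)<V_\tau(s,-1)\}$ then has at least $2^{M-1}$ components. By Lemma 1, a lossless formulation of size $\sigma$ satisfies $C\sigma\ge M-1$. Since $\sigma\ge1$, we get $\sigma\ge M/(C+1)$. ∎

**Corollary 1.** *Let $\mathcal A$ be a safe convex test on $\mathbb R$. If $\mathcal A$ accepts even one law that violates (2), then the conclusion of Theorem 2 holds for $\mathcal A$.*

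*Proof.* We use the classical sharpness of Cantelli's inequality; see also [19]. Let the law have mean $\mu$ and standard deviation $\varsigma$. Safety forces $\varsigma>0$. For $\epsilon'$ slightly larger than $\epsilon$, the point $\mu+\varsigma\sqrt{(1-\epsilon')/\epsilon'}$ is positive. Put mass $\epsilon'$ there and the rest at $\mu-\varsigma\sqrt{\epsilon'/(1-\epsilon')}$. This law has the same two moments and is unsafe. So $\mathcal A$ is not a two-moment test. ∎

**Remark 2 (Tightness).** Without noise, assigning a state and a control to each node of the scenario tree gives a lossless formulation. In fixed dimension, its size is $O(N^T)$ for (3), and for (4) with $p$ an even integer. For these tests, the worst-case size over noise-free instances of the dimensions in Theorem 2 is exactly $\Theta(N^T)$.

**Remark 3 (Nondegenerate covariances).** Assumption 2 of [5] requires positive definite mode-conditioned covariances. The lower bound persists under this assumption if $\mathcal A$ accepts all random vectors in some ball around $y^\circ$. Tests (3) and (4) do so for $y^\circ=-1$.

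To see this, add independent, centered, bounded noise of covariance $\lambda^2I$ and size $O(\lambda)$ to $x_0$ and to each step. It suffices to show that the values converge pointwise as $\lambda\to0$.

- Averaging a noisy policy conditionally on the modes gives a noise-free policy with the same means and no larger cost or covariance. Its output $Z=\mathbb E[Y\mid\text{modes}]$ is accepted, because Lemma 2 gives $\mathbb E\|Z-\Pi Z\|^2=\mathbb E[(Z-\Pi Z)^\top(Y-\Pi Z)]\le0$.
- Conversely, take a convex combination of a feasible noise-free policy with one that has $y_k=y^\circ$ for $k<T$ and $x_T=0$. Give the latter weight $\sqrt\lambda$. The resulting slack absorbs the noise for small $\lambda$, and the cost converges.

## V. Examples with Fair-Coin Switching

Theorem 2 uses extremely small transition probabilities in order to treat every convex test. We now give two examples with $N=2$ in which all transition probabilities equal $1/2$.

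Both use the following time-varying plant, with $G_k=0$ and $\Sigma_0=0$. Fix affine functions $\ell_0,\dots,\ell_{15}:\mathbb R^q\times\mathbb R^q\to\mathbb R$. The state consists of $z_0,z_1,z_2\in\mathbb R^q$, sixteen scalar registers that start at zero, and an output $y$ that starts at $-1$. Put $T=L+8$ and $M=2^L$.

- At step $0$, the control sets $z_1$.
- At steps $1,\dots,L$, the mode selects a half-segment as in Section IV-B, and the control sets the new $z_1$.
- Step $L+1$ adds $\ell_j(z_0,z_2)$ to register $j$, for each $j$.
- In the next four steps, mode 2 permutes the registers by flipping one bit of their index, a different bit at each step. Mode 1 does nothing.
- Step $L+6$ adds register $0$ to $y$.
- At step $L+7$, the control sets the whole state, with $\mu_f=0$ and $\Sigma_f=I$.

All $A_k(i)$ are invertible, and $n_x=3q+17$. As before, a policy chooses the interior terms of a sequence $X_0,\dots,X_M$. The output is $-1$ before time $T-1$, and

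$$y_{T-1}=-1+\ell_j(X_n,X_{n+1}),\tag{12}$$

with $(n,j)$ uniformly distributed. The sequence may depend on $r_0$.

### A. Higher-Moment Constraints

**Theorem 3.** *Fix $p>2$ and $\epsilon\in(0,1)$. For each $T\ge9$, there is a fair-coin instance with $n_x=23$ and test (4) for which every lossless formulation has size $\Omega(2^T)$. The entries of its data belong to a finite set independent of $T$.*

*Proof.* Take $q=2$, $Q_k=0$, $R_k=I$ and a uniform $r_0$. Identify $\mathbb R^2$ with $\mathbb C$. Let $\lambda_1,\lambda_2,\lambda_3$ be the cube roots of unity, and define

$$\psi(X,v)=\sum_{j=1}^3\Bigl(|\operatorname{Re}(v-\lambda_jX)|^p+|\operatorname{Im}(v-\lambda_jX)|^p\Bigr).$$

For a constant $K$ chosen below, let the $\ell_j$ be the six linear forms in $\psi(X_n,KX_{n+1})$, their negatives, and four zeros. Then $\mathbb Ey_{T-1}=-1$. By (12),

$$V(X_0,X_M)<\infty\iff W(X_0,X_M):=\min_{X_1,\dots,X_{M-1}}\sum_{n=0}^{M-1}\psi(X_n,KX_{n+1})\le8M\epsilon.$$

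Let $v_0(X)$ minimize $\psi(X,\cdot)$. Its real part has the sign of $\sum_j\operatorname{sgn}(t_j)|t_j|^{p-1}$, where $t_j=\operatorname{Re}(\lambda_jX)$. These three numbers sum to zero and $p-1>1$, so this is the sign of $t_1t_2t_3=\operatorname{Re}(X^3)/4$. Similarly, $\operatorname{Im}v_0(X)$ has the sign of $-\operatorname{Im}(X^3)$. Hence $\operatorname{Re}(v_0(X)X^3)>0$ for $X\ne0$. By compactness, there is $\delta>0$ such that

$$|X|=1,\quad\psi(X,v)\le\psi(X,v_0(X))+\delta\quad\Longrightarrow\quad\operatorname{Re}(vX^3)>0.\tag{13}$$

Now minimize over $X_M$ too. The cost-to-go $U_n$ is convex and homogeneous of degree $p$. Setting all later terms to zero shows that $0\le U_n(X)\le6|X|^p$. The optimal next term $f_n(X)$ is $v/K$, where $v$ is the unique minimizer of $\psi(X,v)+U_{n+1}(v/K)$. The map $f_n$ is continuous and positively homogeneous.

For $|X|=1$ we have $|v_0(X)|\le\sqrt2$, and so

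$$\psi(X,v)\le\psi(X,v_0(X))+6(\sqrt2/K)^p.$$

Choose $K$, depending only on $p$, so that the last term is at most $\delta$. By (13), each $f_n$ is homotopic to $X\mapsto\overline X^{\,3}$ as a map of $\mathbb C\setminus\{0\}$ to itself. The minimizer of $W(X_0,\cdot)$ is $X_M^*(X_0)=f_{M-1}\circ\dots\circ f_0(X_0)$, which therefore has winding number $(-3)^M$ on the unit circle. Thus

$$E=\{X_0:\ |X_0|=1,\ \operatorname{Re}X_M^*(X_0)>0\}$$

has at least $3^M$ components.

By homogeneity, $W(X_0,X)\le W(X_0,X')$ holds exactly when $V(tX_0,tX')<\infty$ implies $V(tX_0,tX)<\infty$ for every $t>0$. So $E$ is defined from $V$ by a fixed formula. Lemma 1 gives size $\Omega(M)=\Omega(2^T)$. ∎

### B. The Original Chance Constraint

The chance constraint itself is not a convex test. For it, the lower bound also holds for approximate formulations.

**Theorem 4.** *Fix $\epsilon\in(0,1/4)$ and use the test $\mathbb P(Y\le0)\ge1-\epsilon$. For each $T\ge9$, there is an instance with $n_x=20$, fair-coin transitions, and an affine family of initial means indexed by $s\in[0,1)$, on which $V(s)\le2$. Every formulation whose value is within $\epsilon/3$ of $V(s)$ for all these $s$ has size $\Omega(2^T)$.*

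*Proof.* Take $q=1$ and the initial values $(z_0,z_1,z_2)=(s,0,0)$. Put $b_n=2X_n-X_{n+1}$. Choose the $\ell_j$ so that (12) takes each of the values $b_n,\ -b_n,\ 1-b_n,\ b_n-1$ for four indices $j$.

Modify step $0$ as follows. The control also sets $z_2=X_M$. Mode 1 subtracts one from $y$, and $\rho_0(1)=1-4\epsilon$. The only state cost is $z_2^2$ at time $1$, and $R_k=\tau I$.

The number of positive values among the four is $\mathbf 1_{b_n\ne0}+\mathbf 1_{b_n\ne1}\ge1$. The event $r_0=2$ has probability $4\epsilon$, so it already uses at least the whole risk budget. Feasibility therefore forces $b_n\in\{0,1\}$ for all $n$ on this event. Then $2^Ms-X_M$ is an integer, and

$$V(s)\ge4\epsilon\operatorname{dist}(2^Ms,\mathbb Z)^2.$$

Conversely, let $X_n$ be the fractional part of $2^ns$, for both values of $r_0$. This is feasible and uses controls bounded by an absolute constant. Its cost is $X_M^2+O(\tau T)$. Choose $\tau$ so that the second term is at most $\epsilon/6$. Then $V\le2$, and for $j\in\mathbb Z_{0:2^M-1}$,

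$$V(j2^{-M})\le\epsilon/6,\qquad V\bigl((j+\tfrac12)2^{-M}\bigr)\ge\epsilon.$$

If $\widetilde V$ is within $\epsilon/3$ of $V$, the set $\{s:\widetilde V(s)\le\epsilon/2\}$ has at least $2^M$ components. Lemma 1 completes the proof. ∎

## VI. Conclusion

For MJLS covariance steering over all causal policies, convex semialgebraic two-moment tests have lossless formulations of size linear in the horizon. Every convex test that uses more of the law needs size $\Omega(N^T)$ on some time-inhomogeneous instances, which is the size of the scenario tree. For a half-space, the Cantelli constraint of [5] is thus the least conservative safe convex test that avoids this growth.

Theorems 2 and 3 concern exact formulations. They do not exclude efficient approximations, or small programs for restricted classes of policies. We have not determined whether Theorem 2 holds for every convex test under a fixed homogeneous chain, or for general nonconvex tests.

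## References

[1] A. Hotz and R. E. Skelton, "Covariance control theory," *Int. J. Control*, vol. 46, 1987.

[2] K. Okamoto, M. Goldshtein, and P. Tsiotras, "Optimal covariance control for stochastic systems under chance constraints," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[3] F. Liu, G. Rapakoulias, and P. Tsiotras, "Optimal covariance steering for discrete-time linear stochastic systems," *IEEE Trans. Autom. Control*, 2024.

[4] N. Kumagai and K. Oguri, "On the optimality of Markovian policies for chance-constrained covariance steering," arXiv:2608.22589, 2026.

[5] S. Shrivastava and K. Oguri, "Chance-constrained covariance steering for discrete-time Markov jump linear systems," arXiv:2503.13675, 2025.

[6] F. Wang, S. Ganguly, and P. Tsiotras, "Covariance steering of discrete-time Markov jump linear systems with multiplicative noise," arXiv:2604.19994, 2026.

[7] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, 2000.

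[8] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, 2006.

[9] M. Dyer and L. Stougie, "Computational complexity of stochastic programming problems," *Math. Program.*, vol. 106, 2006.

[10] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, "A comment on 'Computational complexity of stochastic programming problems'," *Math. Program.*, vol. 159, 2016.

[11] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," *J. ACM*, vol. 62, 2015.

[12] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761, 2015.

[13] J. H. Davenport and J. Heintz, "Real quantifier elimination is doubly exponential," *J. Symbolic Comput.*, vol. 5, 1988.

[14] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *J. Econ. Theory*, vol. 40, 1986.

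[15] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

[16] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[17] M. J. Machina, "'Expected utility' analysis without the independence axiom," *Econometrica*, vol. 50, 1982.

[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[19] G. C. Calafiore and L. El Ghaoui, "On distributionally robust chance-constrained linear programs," *J. Optim. Theory Appl.*, vol. 130, 2006.

[20] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

## Appendix: Proof of Lemma 1

We use two results from [20], both valid for arbitrary real coefficients.

1. *One-block elimination* (Chapter 14). Consider a formula with one polynomial equation of degree at most four, at most $\sigma$ existentially quantified variables, and a fixed number of free variables. It is equivalent to a quantifier-free formula involving $2^{O(\sigma)}$ polynomials of degree $2^{O(\sigma)}$.
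2. *Cylindrical decomposition* (Chapter 11). If a first-order formula has a fixed total number of variables, the number of connected components of the set it defines is bounded by a polynomial in the number and degrees of its polynomials.

Substitute the affine family for $\mu_0$. Let $\mathcal G$ be the set of parameters and values $\gamma$ for which the formulation has a feasible $\zeta$. Then $\mathcal G$ lies in a space of dimension at most five and is defined by

$$\exists\,\zeta,\lambda:\quad\sum_j\bigl(P_j(\mu_0,\gamma,\zeta)+\lambda_j^2\bigr)^2=0.$$

There are at most $\sigma$ quantified variables. By the first result, $\mathcal G$ has a quantifier-free description with $2^{O(\sigma)}$ polynomials of degree $2^{O(\sigma)}$.

The value $\widetilde V$ is the infimum of a fiber of $\mathcal G$. Each statement about it, including its finiteness, can be expressed through $\mathcal G$ with a bounded number of further quantified variables. Thus $E$ is defined by a formula with a fixed number of variables and $2^{O(\sigma)}$ polynomials of degree $2^{O(\sigma)}$. By the second result, it has at most $2^{C\sigma}$ components. ∎
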